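Claude

*Autonomous unpublished manuscript*

*Research article*

# Adaptive complexity of buffered streaming non-submodular maximization subject to a cardinality constraint

**Abstract:** A buffered streaming algorithm selects $k$ out of $N$ elements in one pass. It stores at most $M$ elements and queries the stored elements in parallel rounds of polynomial size. We study the number of rounds needed for normalized monotone objectives with diminishing-return ratio at least $\gamma$. Fix $\gamma<1$, and require the approximation ratio $(1-\varepsilon)\gamma/(1+\gamma)$, for small $\varepsilon$, with failure probability $\delta\le1/2$. If $k/\log N$, $M/k$ and $N/(M\log N)$ exceed a fixed polynomial in $1/\varepsilon$, then the optimal expected number of rounds is

$$\frac NM\Big(1+\frac1\varepsilon\min\Big\{1,\frac{\ln(1/\delta)}k\Big\}\Big)$$

up to a factor $O(\log^3(\varepsilon^{-1}\log N))$. In this range, a guarantee that holds in every run needs $\Omega(N/(\varepsilon M))$ rounds, and we match this bound within a factor $O(\log(1/\varepsilon))$. Allowing failure probability $e^{-\varepsilon k}$ removes the polynomial dependence on $1/\varepsilon$.

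**Keywords:** non-submodular; streaming algorithm; adaptive complexity; lower bound; diminishing-return ratio

**Mathematics Subject Classification:** 90C27, 68W27, 68Q17

## 1. Introduction

Selecting a small summary from a long data stream is limited by storage and by the time spent waiting for evaluations of the objective. A buffer lets an algorithm trade one for the other, since many sets of buffered elements can be evaluated at once. We study this trade-off for the problem

$$\max_{S\subseteq E}f(S)\qquad\text{s.t. }|S|\le k,\tag{1.1}$$

where $E$ is a stream of $N$ elements and $f$ is normalized and monotone, with diminishing-return ratio at least $\gamma$.

Li, Cai, Tan, Wang and Zhou [1] gave a batch algorithm for Problem (1.1) with ratio $\min\{(1-3\varepsilon)\gamma/2^\gamma,\,1-2^{-\gamma}\}$. For a buffer of size $B$, they report memory $O(B+k/\varepsilon)$ and adaptive complexity $O(N\log B\log(k/\gamma)/(B\varepsilon))$. They stress that the ratio holds in every run, although the algorithm is randomized. We ask how far this result can be improved, and what a guarantee in every run costs.

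### 1.1. Related work

For submodular functions, Badanidiyuru et al. [2] obtained the one-pass ratio $1/2-\varepsilon$, and Feldman et al. [3] proved that $1/2$ is optimal. Kazemi et al. [4] reduced the memory to $O(k/\varepsilon)$ and introduced buffering, with $O(N\log B\log k/(B\varepsilon))$ rounds. Wang et al. [5] extended sieve streaming to the diminishing-return ratio. Harshaw et al. [6] proved the offline barrier $1-e^{-\gamma}$ for this class.

Lower bounds on offline adaptivity began with Balkanski and Singer [7]. Li, Liu and Vondrák [8] showed that the ratio $1-1/e-\varepsilon$ needs $\Omega(1/\varepsilon)$ rounds when $\varepsilon$ is at least of order $1/\log N$. For smaller $\varepsilon$, down to an inverse power of $N$, their bound is $\Omega(\varepsilon^{-1/3}\log^{2/3}N)$. For buffered streaming, we know no earlier lower bound showing that more than a constant number of rounds per buffer is needed on long streams.

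Our hard instance combines two known ideas. From [3] we take a sequence of blocks in which ordinary elements use up the value of later blocks. From [8] we take hidden layers with a penalty between adjacent layers, together with a truncation that hides large queries.

Our algorithms use the threshold management of [4] and the random-order filtering of [9, 10]. Using the filter of [10] in [4] would save the factor $\log k$, but would leave $\log B$ and the polynomial dependence on $1/\varepsilon$. Dey, Chen and Kuhnle [11] observed that stopping at the first failing prefix makes such a filter insensitive to unselected elements. Our subsampling argument is related to [12, 13].

### 1.2. Our results and organization

Put $\beta=\gamma/(1+\gamma)$. This is the ratio given by the usual threshold argument when its two cases are balanced. It exceeds $1-2^{-\gamma}$ for $\gamma<1$, and it is the natural limit for one pass (Remark 1). We prove the following for the ratio $(1-\varepsilon)\beta$.

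- **Theorem 1.** Let $\gamma<1$, $\varepsilon\le(1-\gamma)/126$ and $t\in[\varepsilon,1]$. With polynomially many queries per round, failure probability $e^{-tk}$ requires $\Omega((1-\gamma)tN/(\varepsilon M))$ rounds. Here $k/\log N$, $M/k$ and $N/M$ must exceed a polynomial in $1/(\gamma\varepsilon)$.
- **Theorem 2.** In that range and for fixed $\gamma$, the bound is attained up to a factor $O(\log^3(\varepsilon^{-1}\log N))$ and an additive term $O(\varepsilon^{-1}\log N)$.
- **Theorem 3.** For fixed $\gamma\in(0,1]$ and $M\ge Ck/\varepsilon$, the ratio can be guaranteed in every run with $O\big(\frac N{\varepsilon M}\log\frac1\varepsilon+\frac{\log N}\varepsilon\big)$ expected rounds.

Thus both logarithmic factors in the bound of [1] can be removed, at the cost of a factor $\log(1/\varepsilon)$ and the additive term, while the ratio is raised. Near the ratio $\beta$, the factor $1/\varepsilon$ is necessary for a guarantee in every run, but not for a guarantee with high probability.

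Section 2 fixes the model. Section 3 gives the lower bound and then the algorithms. Section 4 concludes.

## 2. Preliminaries

### 2.1. Definitions and results

We write $S+v=S\cup\{v\}$, $f(v|S)=f(S+v)-f(S)$ and $x_+=\max\{x,0\}$. The optimal value of (1.1) is OPT. The symbol $\log$ is the binary logarithm, and $C$ is a sufficiently large absolute constant.

**Definition 1.** The class $\mathcal F_\gamma$ consists of the normalized monotone functions with $f(v|S)\ge\gamma f(v|T)$ for all $S\subseteq T$ and $v\notin T$. A set function $G$ is *regular* if $G(\emptyset)-G\in\mathcal F_\gamma$.

Let $f\in\mathcal F_\gamma$. Adding the elements of $A$ one at a time gives

$$f(A)\le f(S)+\frac1\gamma\sum_{v\in A\setminus S}f(v|S_v)\quad\text{for any sets }S_v\subseteq S,\tag{2.1}$$

$$f(A\cup S)\le f(S)+f(A)/\gamma.\tag{2.2}$$

**Lemma 1.** *A sum of regular functions is regular. So is the maximum of a regular function and a constant, and so is the product of two nonnegative regular functions that depend on disjoint sets of elements.*

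*Proof.* The claim for sums is immediate. When $v$ is added to $S$, the function $\max\{c,G\}$ decreases by $\min\{G(S)-G(S+v),\,(G(S)-c)_+\}$, and the second term is nonincreasing in $S$. A product decreases by the decrement of one factor times the value of the other, and that value is nonincreasing in $S$. $\square$

### 2.2. The buffered streaming model

We add rounds to the element-store model of Huang et al. [14]. An algorithm knows $N,k,M,\gamma,\varepsilon$ and reads the stream once. It holds at most $M$ elements, and a discarded element is lost. In a *round* it asks at most $Q$ value queries simultaneously. Each query is a set of currently held elements and need not be feasible. Other computation and bookkeeping are free. The output is a set of at most $k$ held elements.

As in the analyses of [1, 4], batches asked at different times count as different rounds. We do not study the weaker measure that counts only the depth of dependence between queries.

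**Definition 2.** An *$(\varepsilon,\delta)$-algorithm* outputs a set of value at least $(1-\varepsilon)\beta\,\mathrm{OPT}$ with probability at least $1-\delta$, on every input with $f\in\mathcal F_\gamma$. Its *adaptive complexity* is the supremum over inputs of its expected number of rounds.

**Lemma 2.** *Every $(\varepsilon,1/2)$-algorithm with $\varepsilon<1$ has adaptive complexity at least $N/(2M)-1$.*

*Proof.* The runs on $f\equiv0$ and on $f(S)=|S\cap\{v\}|$ agree until $v$ is queried. Hence, on $f\equiv0$, each $v$ is queried or output with probability at least $1/2$. Each round, and the output, involves at most $M$ elements. $\square$

## 3. Main results

### 3.1. The lower bound

In this subsection we assume

$$\gamma<1,\quad 0<\varepsilon\le\frac{1-\gamma}{126},\quad k\ge K\log(NQ),\quad M\ge Kk,\quad N\ge KM,\tag{3.1}$$

where $K=C(\gamma\varepsilon)^{-10}$. Fix $t\in[\varepsilon,1]$. Let $r$ be the largest even integer not exceeding $(1-\gamma)/(63\varepsilon)$, and set

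$$\Delta=\frac{1-\gamma}{9r}\in[7\varepsilon,14\varepsilon],\qquad p=\lceil(\gamma\varepsilon)^{-2}\rceil,\qquad\sigma=\lceil k/p^4\rceil,\qquad m=\lceil32M/t\rceil.$$

A *unit* consists of blocks $E_p,E_{p-1},\dots,E_1$, which arrive in this order. Each block has $m$ *plain* elements and $m$ *layered* elements. A layered element has a label in $\{1,\dots,r\}$ and is *deep* if its label exceeds $r/2$.

Suppose that $S\cap E_n$ has $\bar y$ plain elements and $y_j$ elements of label $j$, and put $y_0=0$. Define

$$z_n(S)=(1-\Delta)\bar y+\sum_{j=1}^ry_j-\frac{1-\gamma}3\sum_{j=1}^r\pi_j,\qquad\pi_j=\big(y_j-(1+\tfrac1r)y_{j-1}-3\sigma\big)_+.$$

We call $S$ *$j$-balanced* in $E_n$ if $y_j\le(1+1/r)y_{j-1}+\sigma$. Next let

$$q_n=\frac\beta k\Big(\frac p{n+1}\Big)^{1+\gamma},\qquad h_n=\Big\lfloor\frac{(1+\gamma)k(n-1)^\gamma}{p^{1+\gamma}}\Big\rfloor.$$

These numbers satisfy

$$q_n\ge\frac\gamma{8k},\qquad nq_n\sigma\le\frac{2\beta}{p^2},\qquad\sum_{n=1}^ph_n\le k.\tag{3.2}$$

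A *planting* is a set $O=\bigcup_nO_n$, where $O_n$ consists of $h_n$ elements of $E_n$. Each $O_n$ has one of two types. Either its elements are all plain and $w_n=1-\Delta$, or they are all deep and $w_n=1$. Put

$$s_n=\frac{nq_nw_ne^{-q_n\sigma}}\gamma,\qquad\psi_n(x)=n\big(1-e^{-q_nw_n\min\{x,\sigma\}}\big)+s_n(x-\sigma)_+.$$

Let $R_0=0$, and define recursively

$$R_n(S)=\max\Big\{1,\ e^{-q_nz_n(S\setminus O)}\Big[\big(1-\psi_n(|S\cap O_n|)\big)_++R_{n-1}(S)\Big]\Big\}.\tag{3.3}$$

Then $R_n(\emptyset)=n$. The objective of the unit is $F_O=p-R_p$. We write $F$ for the function obtained with $O=\emptyset$.

The construction works as follows. The penalties make every unplanted solution lose about a fraction $\Delta$ of its size, whereas a deep planting loses nothing. An algorithm can rule out a deep planting in a block, but this takes more than $r/2$ rounds.

**Lemma 3.** *The functions $F$ and $F_O$ belong to $\mathcal F_\gamma$.*

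*Proof.* Put $\kappa=(1-\gamma)/3$. Adding a plain element increases $z_n$ by $1-\Delta$. Adding an element of label $j$ raises $\pi_j$ by at most $1$ and lowers $\pi_{j+1}$ by at most $2$. It therefore increases $z_n$ by a number in $[1-\kappa,1+2\kappa]$. We have $(1-\kappa)/(1+2\kappa)\ge\gamma$, and $x\mapsto1-e^{-q_nx}$ is concave. Hence $e^{-q_nz_n(S\setminus O)}$ is regular.

The first $\sigma$ increments of $\psi_n$ are nonincreasing and at least $\gamma s_n$. All later increments equal $s_n$. Hence $1-\psi_n(|S\cap O_n|)$ is regular.

The two factors in (3.3) depend on $E_n\setminus O$ and on $O_n\cup E_{n-1}\cup\dots\cup E_1$, respectively. By Lemma 1 and induction, every $R_n$ is regular. $\square$

**Lemma 4.** *(a) If $|S|\le k$, then $F(S)\le\beta p(1-0.45\Delta)$.*

*(b) If $g$ blocks have a plain planting, then $F_O(O)\ge p-\Delta g-\Delta p/8$.*

*Proof.* (a) Fix a block and let $P=\sum_j\pi_j$. Iterating $y_j\le(1+1/r)y_{j-1}+3\sigma+\pi_j$ gives $y_j\le3(3r\sigma+P)$ for every $j$. Thus $P\ge\frac1{3r}\sum_jy_j-3r\sigma$, and

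$$z_n(S)\le(1-\Delta)|S\cap E_n|+r\sigma.$$

Since $pr\sigma\le2k/p^2\le0.1\Delta k$, the sum $Z=\sum_nz_n(S)$ is at most $(1-0.9\Delta)k$.

Let $a_n=(n/p)^\gamma$. Drop the maxima in (3.3) and apply the tangent inequality $e^{-x}\ge a_n(1-\ln a_n-x)$. This gives

$$R_p(S)\ge\sum_{n=1}^p\exp\Big(-\sum_{l\ge n}q_lz_l(S)\Big)\ge\sum_{n=1}^pa_n(1-\ln a_n)-\sum_{l=1}^pq_lz_l(S)\sum_{n\le l}a_n.$$

The function $a(1-\ln a)$ increases on $(0,1]$, so the first sum on the right is at least

$$p\int_0^1x^\gamma(1-\gamma\ln x)\,dx=\frac{p(1+\beta)}{1+\gamma}.$$

Also $\sum_{n\le l}a_n\le\frac p{1+\gamma}\big(\frac{l+1}p\big)^{1+\gamma}$, so the second sum is at most $\frac{p\beta}{1+\gamma}\cdot\frac Zk$. Therefore

$$F(S)\le\beta p\Big(1-\frac{1-Z/k}{1+\gamma}\Big)\le\beta p(1-0.45\Delta).$$

(b) By (3.2), $q_n\sigma\le p^{-2}$ and $s_n\sigma\le2p^{-2}$. Hence

$$\psi_n(h_n)\ge s_n(h_n-\sigma)\ge w_ne^{-q_n\sigma}\frac{n(n-1)^\gamma}{(n+1)^{1+\gamma}}-\frac4{p^2}\ge w_n-\frac3n-\frac5{p^2}.$$

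Induction in (3.3) now gives

$$R_p(O)\le1+\sum_n(1-\psi_n(h_n))_+\le\Delta g+5+3\ln p.$$

Finally, $5+3\ln p\le\Delta p/8$, because $\Delta p\ge6\sqrt p$ and $p\ge126^2$. $\square$

**Lemma 5.** *Let $S\subseteq E_p\cup\dots\cup E_n$ be disjoint from every $O_l$ with $l>n$. Then $F_O(S)=F(S)$ in each of the following cases:*

1. *$|S\cap E_n|>13pk$;*
2. *$|S\cap O_n|\le\sigma$ and, if $O_n$ is deep, $S$ is $j$-balanced in $E_n$ for all $j>r/2$.*

*Proof.* It suffices to show that $R_n(S)$ is the same with and without the planting. Note that $R_{n-1}(S)=n-1$.

**Case 1.** Every element of $E_n$ increases $z_n$ by at least $2/3$. Hence $q_nz_n(S)\ge q_nz_n(S\setminus O)\ge\gamma p\ge\ln p$, and $R_n(S)=1$ for both functions.

**Case 2.** Let $x=|S\cap O_n|$. We claim that $z_n(S)=z_n(S\setminus O)+w_nx$. This is clear for a plain planting. For a deep planting, removing $O_n$ does not change $\pi_j$ for $j\le r/2$. For $j>r/2$, it raises $y_j-(1+1/r)y_{j-1}$ by at most $2\sigma$, so $\pi_j$ is zero before and after the removal. This proves the claim.

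By (3.2), $\psi_n(x)\le1$, so the bracket in (3.3) equals $ne^{-q_nw_nx}$. Hence $R_n(S)=\max\{1,ne^{-q_nz_n(S)}\}$ for both functions. $\square$

The *base input* consists of $D=\lfloor N/(2pm)\rfloor$ consecutive unplanted units, followed by elements that have no effect on the objective. The objective is the sum of the unit objectives, with weight $p^u$ on the $u$-th unit. All labels are independent and uniform.

The *phase* of a block starts when its first element is read. It ends just before an element after the block is read, or at the output. A run on the base input is *typical* if every block satisfies two conditions:

- it has at least $m/4$ deep elements;
- for each $i\le r/2$, every query in the $i$-th round of its phase is $j$-balanced in that block for all $j>i$.

**Lemma 6.** *For every algorithm, the run on the base input is typical with probability at least $3/4$.*

*Proof.* By Hoeffding's inequality, the first condition fails for some block with probability at most $Ne^{-m/8}\le1/8$.

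Fix a block, the random bits of the algorithm, and all labels outside the block. Consider a modified run that answers the $i$-th round of this phase with $\pi_j$ replaced by $0$ for all $j>i$. The true and modified runs ask the same queries up to and including the first round that violates the second condition. So it suffices to bound the probability of a violation in the modified run.

In that run, the queries of round $i$ depend only on the label classes $1,\dots,i-1$. Given these classes, the remaining labels are independent and uniform on $\{i,\dots,r\}$. Fix a query and $j>i$. Then $Y=y_j-(1+1/r)y_{j-1}$ is a sum of independent terms. Each term equals $1$ and $-(1+1/r)$ with the same probability, and is otherwise $0$. For $\theta=1/(4r)$,

$$e^\theta+e^{-\theta(1+1/r)}\le2-\theta/r+3\theta^2\le2.$$

Hence $\mathbb E\,e^{\theta Y}\le1$ and $\Pr[Y>\sigma]\le e^{-\sigma/(4r)}$. A union bound over blocks, rounds, queries and labels gives $N^3Qe^{-\sigma/(4r)}$, which is at most $1/8$ by (3.1). $\square$

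**Theorem 1.** *Assume (3.1), and let $t\in[\varepsilon,1]$. Every $(\varepsilon,e^{-tk})$-algorithm has adaptive complexity*

$$\Omega\Big(\frac{(1-\gamma)\,t}\varepsilon\cdot\frac NM\Big),$$

*with an absolute implied constant. In particular, every $(\varepsilon,0)$-algorithm needs $\Omega((1-\gamma)N/(\varepsilon M))$ rounds.*

*Proof.* We have $Dpr/32\ge Nr/(128m)$, which is of the claimed order. Suppose that the adaptive complexity is less than $Dpr/32$.

Call a block *slow* if its phase has more than $r/2$ rounds. By Markov's inequality and Lemma 6, with probability at least $1/4$ the base run is typical and has fewer than $Dpr/16$ rounds. Call such a run *good*. In a good run, some unit $u^*$ has fewer than $pr/16$ rounds, and hence fewer than $p/8$ slow blocks.

We now draw a *planted input*, with the same labels and independently of the algorithm's random bits:

- Choose a unit $u$ uniformly, and make all elements after it have no effect on the objective.
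- Choose a type for each block of $u$ by a fair coin. Use the plain type if the block has fewer than $m/4$ deep elements.
- Choose each $O_n$ uniformly among the sets of $h_n$ elements of its type, and give unit $u$ the objective $F_O$.

By Lemma 3, this input belongs to $\mathcal F_\gamma$. Condition on a good base run, and consider three events in turn.

**(i)** We have $u=u^*$, the slow blocks are planted plain, and the other blocks are planted deep. This has probability $2^{-p}/D$.

**(ii)** For each $n$, the base run holds no element of $O_n$ at the end of the phase of $E_n$. Draw the planted elements one at a time. Each draw hits a held element with probability at most $M/(m/4-k)\le t/4$. So, given (i), this event has probability at least $(1-t/4)^k\ge e^{-tk/2}$.

**(iii)** For each $n$, every query $S$ of the base run in the phase of $E_n$ with $|S\cap E_n|\le13pk$ satisfies $|S\cap O_n|\le\sigma$. Given (i) and (ii), $O_n$ is a uniform subset of a set of at least $m/4-M\ge M$ elements. One query therefore violates the condition with probability at most

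$$\binom k\sigma\Big(\frac{13pk}M\Big)^\sigma\le\Big(\frac{13e\,p^5k}M\Big)^\sigma\le2^{-\sigma}.$$

The unit has fewer than $prQ$ queries, so (iii) has conditional probability at least $1/2$.

Suppose that all three events hold. We show by induction over the rounds that the planted run equals the base run until the end of unit $u$. By (ii), a query in the phase of $E_n$ avoids every $O_l$ with $l>n$. If $O_n$ is deep, the phase has at most $r/2$ rounds, so by typicality the query is $j$-balanced for all $j>r/2$. By (iii) and Lemma 5, it receives the same answer in both runs.

The algorithm therefore discards all of $O$, and $F_O$ equals $F$ on its output. The earlier units are worth at most $2p^u\le0.05\,\beta\Delta p^{u+1}$ in total. By Lemma 4, the ratio achieved is at most

$$\beta\,\frac{1-0.4\Delta}{1-0.25\Delta}\le\beta(1-0.15\Delta)<(1-\varepsilon)\beta.$$

So the algorithm fails on the random planted input with probability at least $2^{-p}e^{-tk/2}/(8D)$. This exceeds $e^{-tk}$, because (3.1) gives $tk/2\ge\varepsilon k/2>p+\ln(8N)$. Some fixed input then has failure probability greater than $e^{-tk}$, a contradiction. $\square$

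**Remark 1.** The same lemmas explain the benchmark $\beta$. Fix $\gamma$ and $\varepsilon$ as in (3.1). Suppose that $k/\log N\to\infty$, that $k\le M=o(N/k)$, and that the total number of queries is polynomial. Use one unit with $m=\lfloor N/(2p)\rfloor$, and plant every block plain at random. Event (ii) fails with probability at most $kM/m=o(1)$, and each query violates (iii) with probability at most $2^{-\sigma}$. By Lemmas 4 and 5, with probability $1-o(1)$ the ratio is at most $\beta/(1-9\Delta/8)=\beta+O(\varepsilon)$. For $\gamma=1$, see [3].

### 3.2. A nearly matching algorithm

From now on, we assume

$$0<\gamma\le1,\qquad0<\varepsilon\le1/2,\qquad Ck/\varepsilon\le M\le N.\tag{3.4}$$

The algorithm rests on one observation. Suppose that the marginal gain of an element is known to exceed the threshold by at most a fraction $\omega$. Then it is enough to keep the element with probability of order $\omega$, because the chance of selecting it pays for the excess.

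Fix $t\in[\varepsilon,1]$, and put

$$L=\lfloor\log(1/t)\rfloor,\qquad\omega_i=2^{L-i}\varepsilon/16\quad(0\le i\le L),\qquad b=\Big\lfloor\frac M{6(L+1)}\Big\rfloor.$$

By (3.4), $b\ge6k$. Each element receives an independent *rank* in $\{0,\dots,L\}$, with $\Pr[\mathrm{rank}\ge i]=2^{-i}$.

Thresholds are the integer powers of $1+\varepsilon/4$. Let $\mu$ be the largest singleton value seen so far. Let LB be the best value of a singleton or solution found so far; a set attaining LB is always stored. A threshold $\tau$ is *active* while $\mathrm{LB}/k<\tau\le\mu$. Since $\mathrm{LB}\ge\mu$, at most $J=O(\varepsilon^{-1}\log2k)$ thresholds are active at once.

An active threshold has a solution $S_\tau$ and *pools* $U_0^\tau,\dots,U_L^\tau$. They start empty and are deleted when $\tau$ ceases to be active. An element that belongs to no stored set is discarded.

**Algorithm 1**

1. Set $\zeta\leftarrow\min\{1,\,8J(L+1)\ln N/b\}$.
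2. For $c=1,2,\dots$, read the next chunk of $b$ elements (or all that remain) and do Lines 3–5.
3. Draw the ranks. For each $i$, regard the chunks as split into consecutive groups of $2^i$. If the current group has more than $2b$ elements of rank at least $i$, *abort* and return the best stored set.
4. Query the singletons, update the active thresholds, and add the chunk to every $U_0^\tau$.
5. For each $i\le L$ such that $2^i$ divides $c$, in increasing order, call $\mathrm{Drain}(i)$. If afterwards some $|U_i^\tau|>b/(J(L+1))$, raise the *alarm*: set $\zeta\leftarrow1$ permanently and repeat the call.
6. At the end of the stream, set $\zeta\leftarrow1$, call $\mathrm{Drain}(0),\dots,\mathrm{Drain}(L)$, and return the best stored set.

**Algorithm 2:** $\mathrm{Drain}(i)$, run in parallel for all active $\tau$

1. Give the elements of $U_i^\tau$ fresh independent uniform priorities in $[0,1]$. If none is at most $\zeta$, stop.
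2. Scan $U_i^\tau$ by increasing priority. Add the current element $v$ to $S_\tau$ if $f(S_\tau+v)\ge\tau(|S_\tau|+1)$. End the scan at the first failure, or when $|S_\tau|=k$.
3. Remove the added elements from $U_i^\tau$. Also remove each other $v$ with $f(v|S')<(1+\omega_i)\tau$ for some state $S'$ of $S_\tau$ in this scan, including the initial state. Move such a $v$ to $U_{i+1}^\tau$ if its rank exceeds $i$.
4. Update LB. If $\tau$ is still active, go to Line 1.

Lines 2–3 form a *step*. A step takes one round, since all prefixes of the order and their one-element extensions can be queried together.

The inequality $f(S_\tau)\ge\tau|S_\tau|$ always holds. So a scanned element with marginal gain at least $\tau$ is always added, and every step removes at least one element from the pool. Also, $\tau$ ceases to be active once $|S_\tau|=k$.

**Lemma 7.** *With probability at least $1/2$, a step on a uniformly ordered pool $U=U_i^\tau$ reaches $|S_\tau|=k$ or removes at least $\omega_i|U|/4$ elements.*

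*Proof.* Put $\eta=\omega_i/4$. Let $v_1,v_2,\dots$ be the order, and let $S$ be the initial state. Let $A_j$ consist of $v_1,\dots,v_j$ and of all $v\in U$ with $f(v|S\cup\{v_1,\dots,v_l\})<(1+\omega_i)\tau$ for some $0\le l\le j$. Let $T$ be the first $j$ with $|A_j|\ge\eta|U|$.

For $j\le T$, the conditional probability that $v_j\in A_{j-1}$ is less than $\eta$. The indicators of these events are thus dominated by independent Bernoulli variables of mean $\eta$. The running averages of those variables form a reverse martingale. By Doob's inequality, with probability at least $1/2$ all the averages are at most $2\eta$.

In that event, every prefix of length $j\le T$ gains at least $(1-2\eta)(1+\omega_i)\tau j\ge\tau j$. So the scan either fills $S_\tau$, or accepts $v_1,\dots,v_T$ and removes $A_T$. $\square$

**Lemma 8.** *Algorithm 1 never holds more than $M$ elements. With $\lambda=\log(\varepsilon^{-1}\log N)$, its adaptive complexity is*

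$$O\Big(\frac t\varepsilon\cdot\frac NM\cdot\lambda\log^2\frac2t+\frac{\log N}\varepsilon\Big).\tag{3.5}$$

*Proof.* We have $|S_\tau|\le\mathrm{LB}/\tau$. Summing this geometric series over $\tau>\mathrm{LB}/k$, the solutions occupy $O(k/\varepsilon)\le M/2$ places.

Just after Line 5 has treated level $i$, the pools of levels $0,\dots,i$ hold at most $b$ elements in total. Until the next treatment of level $i$ ends, every element of level $i$ is one of these, or has rank at least $i$ and lies in the next group of $2^i$ chunks. Each level therefore holds at most $3b$ distinct elements, and all pools hold at most $M/2$.

Line 1 of Drain stops on a pool larger than $b/(J(L+1))$ with probability at most $N^{-8}$. There are at most $N^2J(M+1)\le2N^4$ such tests before the alarm. So the alarm has probability at most $1/N$.

By Lemma 7, the expected size of a pool that is still being drained after $s$ steps is at most $Me^{-\omega_is/8}$, where a stopped pool counts as empty. Thus some threshold makes more than $s$ steps with probability at most $J\zeta Me^{-\omega_is/8}$. One call therefore takes $O(\omega_i^{-1}\log(2+J\zeta M))$ expected rounds. This is $O(\lambda/\omega_i)$ for the initial $\zeta$, and $O(\omega_i^{-1}\log N)$ for $\zeta=1$.

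Level $i$ is treated at most $2^{-i}\lceil N/b\rceil$ times in Line 5, and $2^{-i}/\omega_i\le32t/\varepsilon$. Summing over the $L+1$ levels gives the first term of (3.5). That term also covers the singleton rounds and the expected cost of the alarm. Line 6 gives the second term. $\square$

**Theorem 2.** *Assume (3.4), $k\ge3\varepsilon^{-1}\ln N$ and $t\in[\varepsilon,1]$. Then Algorithm 1 is an $(\varepsilon,e^{-tk})$-algorithm with adaptive complexity (3.5) and at most $N^4$ queries per round.*

*Proof.* A round has $O(JkM)$ queries, so by Lemma 8 only the guarantee remains to be proved. Let $O$ be an optimal set, and assume $\mathrm{OPT}>0$. Fix a threshold $\tau$ with

$$(1-\varepsilon)\beta\,\mathrm{OPT}\le k\tau\le(1+\varepsilon/4)(1-\varepsilon)\beta\,\mathrm{OPT}.\tag{3.6}$$

If LB reaches $k\tau$, we are done. Otherwise $\tau$ is never deleted. Let $S$ be its final solution, taken to be empty if $\tau$ is never active. Then $|S|<k$. It suffices to show that

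$$\mathrm{OPT}\le f(S)+\Big(1+\frac{9\varepsilon}{16}\Big)\frac{k\tau}\gamma,\tag{3.7}$$

since (3.6) then gives $f(S)\ge(1-\beta/\gamma)\mathrm{OPT}=\beta\,\mathrm{OPT}$.

For $o\in O$, let $d(o)=0$ if $o\in S$. Otherwise, let $d(o)$ be the least marginal gain of $o$ over all states of $S_\tau$. By (2.1), we need only $\sum_od(o)\le(1+9\varepsilon/16)k\tau$.

*Deferring the ranks.* Prescribe the call at which the alarm is raised, or that it is never raised. There are at most $N^2+1$ choices. For each choice, consider the process of $\tau$ alone. It starts when $\mu\ge\tau$, ignores aborts and deletion, and halts if $|S_\tau|=k$. It depends only on the input, the priorities and the ranks. A real run that neither aborts nor reaches $\mathrm{LB}\ge k\tau$ agrees with one of these processes.

Fix one such process. Draw in advance a priority for every element in every possible test, and fix the ranks outside $O$. We simulate the process while hiding the ranks in $O$.

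Move each hidden $o$ through the pools as if it had rank $L$. In Lines 1–2 of Drain, go through the pool in priority order. Until a truly present element is found, look only at priorities at most $\zeta$. After that, continue until the scan ends. When a hidden $o$ is reached in $U_i^\tau$, reveal its rank. If the rank is less than $i$, delete $o$ and pass on; otherwise treat it normally.

Elements that are not reached affect neither the test nor the scan. So the simulation reproduces $S_\tau$ exactly, and each revealed rank is independent of the preceding history.

*Accounting.* Put $X_o=0$, unless $o$ is revealed at a moment when its marginal gain is at least $\tau$. In that case, let $i$ be its level. There are two outcomes:

- With probability $2^{-i}$ it is present and is added. Put $X_o=-1$.
- Otherwise $i\ge1$. The simulated element has left level $i-1$, so $d(o)<(1+\omega_{i-1})\tau$. Put $X_o=\omega_{i-1}$.

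Any other revealed element has $d(o)<\tau$. If the process ends with $|S|<k$, an element never revealed either arrived while $\mu<\tau$ or left level $L$. In all cases,

$$d(o)\le(1+\varepsilon/16+X_o)\tau.$$

Let $a=4t/\varepsilon\ge4$. Then $a\omega_{i-1}\le2^{-i-1}$ for $i\ge1$. At a revelation of the kind above with $i\ge1$,

$$\mathbb E\big[e^{aX_o}\mid\text{history}\big]\le e^{a\omega_{i-1}}\big(1-2^{-i}(1-e^{-a})\big)\le1.$$

At every other revelation, $X_o\le0$. Hence $\mathbb E\exp(a\sum_oX_o)\le1$, and

$$\Pr\Big[\sum_oX_o>\varepsilon k/2\Big]\le e^{-2tk}.$$

Outside this event, (3.7) holds.

By Chernoff's bound, an abort has probability at most $N^2e^{-b/3}\le N^2e^{-2k}$. A union bound over the alarm times shows that the failure probability is at most $(2N^2+1)e^{-2tk}\le e^{-tk}$. $\square$

### 3.3. A guarantee in every run

For failure probability zero we use a single level, and we can also remove the factor $\log\log N$. Take $L=0$, $\omega=\varepsilon/16$ and $\Gamma=24/(\gamma\varepsilon)$. Let $J'=O(\varepsilon^{-1}\log\Gamma)$ bound the number of thresholds in an interval $(x,\Gamma x]$.

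In a *sure step*, each active threshold tries $\lceil\log2J\rceil$ independent orders in one round. It carries out one order that has the outcome described in Lemma 7. Thresholds that have no such order try again. By Lemma 7 and a union bound, a sure step takes at most two rounds in expectation.

**Algorithm 3**

1. For each chunk of $b=\lfloor M/6\rfloor$ elements, do Lines 2–4.
2. Query the singletons, update the active thresholds, and add the chunk to every pool.
3. Perform $\lceil(4/\omega)\ln(2J')\rceil$ sure steps.
4. Delete from all pools every element that lies in no pool $U_0^\tau$ with $k\tau\le\Gamma\cdot\mathrm{LB}$.
5. At the end of the stream, perform sure steps until all pools are empty. Return the best stored set.

**Theorem 3.** *Assume (3.4). Algorithm 3 is an $(\varepsilon,0)$-algorithm that holds at most $M$ elements and asks at most $N^4$ queries per round. Its adaptive complexity is*

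$$O\Big(\frac N{\varepsilon M}\log\frac{\log(2/\gamma)}\varepsilon+\frac{\log N}\varepsilon\Big).$$

*Proof.* Suppose that the pools hold at most $b$ distinct elements before a chunk. After Line 3, each pool has size at most $2b/(2J')$. After Line 4, the pools again hold at most $b$ elements. The solutions are bounded as in Lemma 8. The number of rounds follows from Lines 3 and 5, and each round has $O(JkM\log2J)$ queries.

Choose $\tau$ by (3.6), and assume again that LB stays below $k\tau$. Let $S$ be the final solution of $\tau$, and let $O'\subseteq O$ be the optimal elements deleted from $U_0^\tau$ in Line 4. By (2.1),

$$f(O\setminus O')\le f(S)+(1+\omega)k\tau/\gamma.\tag{3.8}$$

When an element of $O'$ is deleted, $\tau$ is active and $0<\mathrm{LB}<k\tau/\Gamma$. For $j\in\mathbb Z$, let $O'_j$ consist of the elements deleted while $2^{j-1}\le\mathrm{LB}<2^j$. Let $\tau_j$ be the least threshold with $k\tau_j\ge2^j$. At each of these deletions,

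$$\mathrm{LB}<k\tau_j\le\Gamma\cdot\mathrm{LB}<k\tau.$$

So $\tau_j$ is active, and the deleted element is not in its pool. That element is therefore in $S_{\tau_j}$, or has marginal gain below $(1+\omega)\tau_j$ at some state of $S_{\tau_j}$. Apply (2.1) to $S_{\tau_j}$ at the last of these deletions, when its value is below $2^j$. We obtain

$$f(O'_j)\le2^j+(1+\omega)k\tau_j/\gamma\le3\cdot2^j/\gamma.$$

The numbers $2^j$ with $O'_j\neq\emptyset$ sum to less than $4k\tau/\Gamma$. By (2.2),

$$f(O)\le f(O\setminus O')+\frac{12k\tau}{\gamma^2\Gamma}=f(O\setminus O')+\frac{\varepsilon k\tau}{2\gamma}.$$

Together with (3.8), this proves (3.7) in every run. $\square$

**Corollary 1.** *Fix $\gamma<1$. Assume (3.1), $Q\ge N^4$ and $N\ge\varepsilon^{-1}M\log N$. For $0\le\delta\le1/2$, put*

$$\Phi=\frac NM\Big(1+\frac1\varepsilon\min\Big\{1,\frac{\ln(1/\delta)}k\Big\}\Big).$$

*The optimal adaptive complexity of an $(\varepsilon,\delta)$-algorithm is $\Omega(\Phi)$ and $O(\Phi\log^3(\varepsilon^{-1}\log N))$. For $\delta\le e^{-k}$, it is $O(\Phi\log(1/\varepsilon))$.*

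*Proof.* For $\delta\ge e^{-\varepsilon k}$, use Lemma 2 and Theorem 2 with $t=\varepsilon$. For $e^{-k}<\delta<e^{-\varepsilon k}$, use Theorems 1 and 2 with $t=\ln(1/\delta)/k$. For $\delta\le e^{-k}$, use Theorem 1 with $t=1$ and Theorem 3. $\square$

Table 1 compares these bounds with [1]. The lower bound concerns ratios close to $\beta$. For fixed $\gamma<1$, the ratio of [1] is bounded away from $\beta$. Theorem 3 therefore attains it with a constant $\varepsilon$, in $O(N/M+\log N)$ rounds. By Lemma 2, this is optimal when $N\ge M\log N$.

**Table 1.** Rounds per $M$ stream elements, for fixed $\gamma<1$ and $B=\Theta(M)$, in the range of Corollary 1.

| Result | Ratio | Failure probability | Upper bound | Lower bound |
|---|---|---|---|---|
| Batch algorithm of [1] | at most $1-2^{-\gamma}$ | $0$ | $O(\varepsilon^{-1}\log M\log k)$ | $\Omega(1)$ |
| Theorem 3, constant accuracy | $1-2^{-\gamma}$ | $0$ | $O(1)$ | $\Omega(1)$ |
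| Theorems 1 and 3 | $(1-\varepsilon)\beta$ | $0$ | $O(\varepsilon^{-1}\log\varepsilon^{-1})$ | $\Omega(\varepsilon^{-1})$ |
| Theorems 1 and 2 | $(1-\varepsilon)\beta$ | $e^{-tk}$, $\varepsilon\le t\le1$ | $O(t\varepsilon^{-1}\lambda^3)$ | $\Omega(t\varepsilon^{-1})$ |

## 4. Conclusions

For fixed $\gamma<1$ and in the range of Corollary 1, we determined the adaptive complexity of buffered streaming up to factors polynomial in $\log(1/\varepsilon)$ and $\log\log N$. As the failure probability falls from $e^{-\varepsilon k}$ to $e^{-k}$, the cost rises from about one round per buffer to about $1/\varepsilon$ rounds. A guarantee in every run costs essentially no more than that.

Two questions remain open. First, Theorems 2 and 3 cover submodular functions, but the penalties in our construction need $\gamma<1$. We do not know whether the factor $1/\varepsilon$ is necessary when $\gamma=1$. Second, our hard inputs give geometrically increasing weights to the units. The complexity may be smaller on very long streams whose values lie in a polynomial range.
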